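# On the Gap Threshold for Spurious Local Maxima in Laplacian Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimation of a mixture is a non-convex problem, and for fixed weights most global guarantees stop at two components. Barazandeh and Razaviyayn gave such a guarantee for two equally weighted Laplacian components, and proposed a first-moment penalty for larger mixtures. We determine how far the absence of spurious local maxima extends, in terms of the gaps between consecutive means. Consider $K$ equally weighted Laplacian components on the line. If all gaps are at most $1/(18\sqrt K)$, we prove that every local maximum of the population likelihood is global. We then construct mixtures showing that the order $K^{-1/2}$ is optimal, and that no penalty or constraint on a fixed number of moments improves it. For $C/\sqrt K\le\delta\le1$, these mixtures have gaps at most $\delta$ and $2^{\Omega(\delta\sqrt K)}$ spurious local maxima. The same construction gives Gaussian mixtures with gaps $O(1/\sqrt{\log K})$ and $2^{\Omega(K^{1/3})}$ spurious local maxima.

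## 1. Introduction

Mixture models are usually fitted by a local method such as the Expectation-Maximization (EM) algorithm, so it matters whether the likelihood has local maxima that are not global. For two equally weighted Gaussians, population EM converges globally [1, 2]. Barazandeh and Razaviyayn [3] obtained an analogous result for two Laplacian components, and [4] extended it to rotation-invariant log-concave densities. With three or more components, the Gaussian likelihood can have spurious local maxima [5]. The authors of [3] observed that many of these have the wrong overall mean. They proposed penalizing this error with a fixed or random coefficient, and reported similar numerical behavior for Gaussian and Laplacian mixtures.

Later work has clarified several regimes. For well-separated Gaussians, [6] describes the structure of all local maxima. As the signal-to-noise ratio tends to zero, [7] relates the likelihood to moment matching. The entropic transport loss of [8] enforces the first-moment condition and excludes certain spurious configurations under separation. Most recently, [9] showed that univariate Gaussian mixtures have no spurious local maxima when the weights are also optimized. That proof uses the stationarity equations for the weights, which are not available when the weights are fixed. The fixed-weight counterexamples in [5, 8] rely on a large gap between groups of means.

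In this work, we keep the equal weights of [3] and ask how large a gap is needed for a spurious local maximum to exist. For the Laplacian mixture model (LMM), the answer is $\Theta(K^{-1/2})$. Section 3 excludes spurious maxima below this scale. Section 4 constructs them above it, for every moment penalty of a given order, and adapts the construction to the Gaussian mixture model (GMM). To our knowledge, no general-$K$ guarantee for equally weighted LMMs was known, nor were there examples of spurious maxima in either univariate model with all gaps tending to zero.

## 2. Problem Formulation

Let $f(x)=\frac12e^{-|x|}$ for the LMM, and let $f$ be the standard normal density for the GMM. Let $K\ge2$, and let $\theta_1\le\dots\le\theta_K$ be the true means. For fitted means $\mu\in\mathbb R^K$, write
$$
p(x)=p_\mu(x)=\sum_{k=1}^K f(x-\mu_k),\qquad q=p_\theta,\qquad \ell(\mu)=\int q\log\frac{p_\mu}{q}.
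$$
Both $p$ and $q$ have mass $K$, and $\ell/K$ is the population log-likelihood up to an additive constant. The inequality $\log t\le 2(\sqrt t-1)$ gives
$$
-\ell(\mu)\ge\|\sqrt{p_\mu}-\sqrt q\|_2^2. \tag{1}
$$
Since the Fourier transform of $f$ has no zeros, the global maxima of $\ell$ are exactly the permutations of $\theta$.

The largest gap, the range, and the smallest value of the true density over the range are
$$
\Delta=\max_k(\theta_{k+1}-\theta_k),\qquad R=\theta_K-\theta_1,\qquad \rho=\min_{\theta_1\le x\le\theta_K}\frac{q(x)}K .
$$

A *moment penalty of order $m\ge1$* is a lower semicontinuous function $\Psi:\mathbb R^K\to[0,\infty]$ that vanishes whenever
$$
\sum_k\mu_k^j=\sum_k\theta_k^j,\qquad j=1,\dots,m. \tag{2}
$$
Condition (2) says that the fitted and true mixtures share their first $m$ moments. Examples are $\Psi=0$, the penalty $\frac M2(\sum_k\mu_k-\sum_k\theta_k)^2$ of [3], its average over a random $M$, and the hard constraint (2). The global maxima of $\ell-\Psi$ are again the permutations of $\theta$. Any other local maximum with a finite value is called *spurious*.

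## 3. MLE for the Case of Small Gaps

In this section we consider the LMM under the assumption $\Delta\le\rho/8$. Since $\rho\le1/2$ and $\rho R\le1$, this assumption implies
$$
\Delta\le\tfrac1{16},\qquad \Delta R\le\tfrac18. \tag{3}
$$

Fix $\mu$, and put $r=q/p$ and $D=f*r$. Up to a constant, $D$ is Lindsay's gradient function [10]. The ratio $r$ is continuous, and it is constant near each of $\pm\infty$. The Laplacian density satisfies $f''=f$ away from $0$, and $f'$ jumps by $-1$ at $0$. Hence $D$ is twice continuously differentiable, with $D''=D-r$. Differentiating $\ell$ gives
$$
\partial_k\ell=D'(\mu_k),\qquad 
\partial_j\partial_k\ell=\mathbf 1_{j=k}D''(\mu_k)-\int\frac{q}{p^2}\,f'(x-\mu_j)f'(x-\mu_k)\,dx .
$$

Call a fitted mean $v$ a *valley* if $u(v):=D(v)-r(v)>0$. If $\mu_j=\mu_k=v$ with $j\ne k$, the second derivative of $\ell$ along $e_j-e_k$ equals $2u(v)$. This splitting direction is also used in [9]. Call $\mu$ *admissible* if it is stationary and no valley is a repeated mean. Every local maximum is admissible. We fix an admissible $\mu$ and begin with three lemmas.

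The distinct fitted means cut the line into closed intervals, two of them unbounded, which we call *cells*. We will use the Wronskian
$$
W=q'p-qp'=p^2r'.
$$
It is a step function that vanishes near $\pm\infty$. Each fitted mean $\mu_k$ contributes a jump $+q(\mu_k)$, and each true mean $\theta_k$ contributes a jump $-p(\theta_k)$. In particular, $W$ is nonincreasing inside each cell.

**Lemma 1.** *Let $v$ be an endpoint of a cell $I$ of length $h\le\infty$. Then $D(v)$ is a weighted average of $r$ over $I$:*
$$
D(v)=\int_I r(x)\,w(|x-v|)\,dx,\qquad 
w(y)=\begin{cases}\cosh(h-y)/\sinh h,&h<\infty,\\ e^{-y},&h=\infty.\end{cases} \tag{4}
$$
*The minimum of $r$ over $I$ is attained at an endpoint. If $r$ is not constant on $I$, any such endpoint is a valley.*

**Proof.** By reflection, take $v$ to be the left endpoint. If $h<\infty$, substitute $r=D-D''$ in (4) and integrate by parts, using $D'(v)=D'(v+h)=0$. If $h=\infty$, the integral equals $D(v)+D'(v)=D(v)$.

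Since $W$ is nonincreasing inside $I$, the minimum of $r$ over a bounded cell is at an endpoint. We also have $W\ge0$ on the rightmost cell and $W\le0$ on the leftmost cell, so the same holds there. The last claim follows from (4). ∎

**Lemma 2.** *Let $v$ be a valley with $c:=r(v)\le5/4$. Put $Z=q-cp$, $a=-Z'(v-)$ and $b=Z'(v+)$. Then $\theta_1<v<\theta_K$, $a,b>0$ and $a+b\le c$. Moreover, $r\le c+\frac{2a}{5K}$ on the cell to the left of $v$, and $r\le c+\frac{2b}{5K}$ on the cell to its right. Consequently,*
$$
u(v)\le\frac{2\min(a,b)}{5K}\le\frac1{4K}. \tag{5}
$$

**Proof.** By (4), $r$ exceeds $c$ somewhere in each adjacent cell. Monotonicity of $W$ therefore gives $W(v-)<0<W(v+)$. Since $W(v\pm)=p(v)Z'(v\pm)$, we get $a,b>0$. The function $W$ vanishes near $\pm\infty$ and decreases only at true means, so there are true means on both sides of $v$. As $v$ is not repeated, $Z'$ jumps by at most $c$ at $v$, that is, $a+b\le c$.

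By symmetry, it remains to bound $r$ on the right cell. There,
$$
Z(x)=b\sinh(x-v)-\sum_{k:\,v<\theta_k<x}\sinh(x-\theta_k). \tag{6}
$$
We claim that $W\le0$ inside this cell beyond $v+2\Delta$.

Case 1) At least two true means, counted with multiplicity, exceed $v$. The first two lie in $(v,v+2\Delta]$. Since $p(x)\ge e^{-|x-v|}p(v)$, past these two means we have $W\le(5/4-2e^{-1/8})p(v)<0$.

Case 2) Only $\theta_K$ exceeds $v$. Then $\theta_K\le v+\Delta$. On $(\theta_K,\infty)$, the function $W$ is nondecreasing and eventually zero, so it is nonpositive.

Thus $r$ attains its maximum over the cell at some $x\le v+2\Delta$. Also, $p(v)=q(v)/c\ge4K\rho/5\ge32K\Delta/5$. By (3) and (6),
$$
r(x)-c=\frac{Z(x)}{p(x)}\le\frac{b\,e^{2\Delta}\sinh2\Delta}{p(v)}\le\frac{2.3\,b\Delta}{32K\Delta/5}\le\frac{2b}{5K}.
$$
Finally, (5) follows from (4) and $\min(a,b)\le5/8$. ∎

Call a bounded cell *moderate* if the closed interval spanned by the values of $D$ at its endpoints meets $[3/4,5/4]$.

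**Lemma 3.** *Let $I$ be a moderate cell of length $h$ on which $r$ is not constant. Let $v$ be an endpoint minimizing $r$ on $I$, and let $v'$ be the other endpoint. Then Lemma 2 applies to $v$, and*
$$
h\le5\Delta,\qquad |D(v')-D(v)|\le3\Delta h\,u(v).
$$

**Proof.** By reflection, assume $v'=v+h$. By Lemma 1, $v$ is a valley and $c=r(v)\le\min\{D(v),D(v')\}\le5/4$. Lemma 2 gives $r\le c+1/4$ on $I$. One of the averages $D(v),D(v')$ is at least $3/4$, so $c\ge1/2$. The choice of $v$ also gives $Z(v')\ge0$.

Suppose $h>5\Delta$. For $0\le t\le2\Delta$,
$$
\frac{\sinh(h-t)}{\sinh h}=\cosh t-\sinh t\coth h\ge\frac{\sinh(5\Delta-t)}{\sinh5\Delta}\ge\frac{5\Delta-t}{5.1\,\Delta}. \tag{7}
$$

Case 1) At least two true means exceed $v$. The first two are within $\Delta$ and $2\Delta$ of $v$. Then (6), (7) and $Z(v')\ge0$ give $b\ge7/5.1>5/4$, a contradiction.

Case 2) Only $\theta_K$ exceeds $v$. The same argument gives $b\ge4/5.1>3/4$. Taking left derivatives at $v'$, we have $q+q'=0$ and $p+p'\ge1$. Therefore
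$$
Z(v')-Z'(v'-)=2Z(v')+c\big(p(v')+p'(v'-)\big)\ge\tfrac12 .
$$
By (6), the left side equals $e^{-h}(e^{\theta_K-v}-b)$, which is at most $e^{1/16}-3/4<1/2$. This is again a contradiction.

Hence $h\le5\Delta$. Now apply (4) at both endpoints to the nonnegative function $r-c$. The ratio of the two weights lies between $1/\cosh h$ and $\cosh h$, so
$$
|D(v')-D(v)|\le(\cosh h-1)\,u(v)\le0.6\,h^2u(v)\le3\Delta h\,u(v).\qquad ∎
$$

**Theorem 1.** *For an LMM with $\Delta\le\rho/8$, every local maximum of $\ell$ is global. At every other stationary point, two fitted means coincide and $\ell$ has positive curvature in the direction that separates them.*

The hypothesis compares the largest gap with the smallest density, and does not involve $K$.

**Proof.** It suffices to show that an admissible $\mu$ has no valley. Indeed, Lemma 1 then makes $r$ constant, so $p=q$.

Let $\widetilde D$ be the piecewise linear interpolant of $D$ at the fitted means. Since $\sum_kD(\mu_k)=\int rp=K$, it takes the value $1$. By (4), it is constant on every bounded cell where $r$ is constant. By Lemmas 2 and 3, the remaining moderate cells lie in $[\theta_1-5\Delta,\theta_K+5\Delta]$. Their lengths therefore satisfy
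$$
\sum3\Delta h\le3\Delta(R+10\Delta)\le\tfrac38+\tfrac{30}{256}<\tfrac12. \tag{8}
$$
By (5), (8) and Lemma 3, the total variation of $\widetilde D$ over moderate cells is at most $1/(8K)$. Moving from $1$ to $3/4$ or to $5/4$ would require variation $1/4$ over such cells. Hence $\widetilde D$ stays in $(3/4,5/4)$, and every bounded cell is moderate.

Suppose that a valley exists, and choose one, $v$, with the largest value $u=u(v)$. Lemma 3 and (8) give $|D(\mu_k)-1|\le u/2$ for all $k$. The minimum of $r$ is attained at a fitted mean. Thus, with $c=r(v)$,
$$
r\ge1-\tfrac32u\ \text{ on }\mathbb R,\qquad 0<1-c\le\tfrac32u. \tag{9}
$$

We now use the fact that the weights are equal. Let $P(x)=\int_{-\infty}^xp$ and $Q(x)=\int_{-\infty}^xq$. Let $N(x)$ and $N^*(x)$ count the fitted and true means that are at most $x$. Away from the means,
$$
p'=P-N,\qquad q'=Q-N^*, \tag{10}
$$
and so
$$
Z'=(N-N^*)+(Q-P)+(1-c)p'.
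$$
The integer $N-N^*$ increases by at most one at $v$. It is therefore either nonpositive just after $v$ or nonnegative just before $v$. Since $|p'|\le K/2$, it follows that
$$
\min(a,b)\le|Q(v)-P(v)|+(1-c)K/2 .
$$
By (9), $|Q-P|\le\int(1-r)_+\,p\le\frac32Ku$. Hence $\min(a,b)\le\frac94Ku$, and (5) yields $u\le\frac9{10}u$. This contradicts $u>0$. ∎

**Corollary 1.** *The likelihood of an LMM has no spurious local maximum if $\Delta\le1/(18\sqrt K)$. The same holds for every $K$ if $\Delta\le e^{-R}/16$, and in particular if $R\le1/17$.*

**Proof.** The $j$-th nearest true mean to a point of $[\theta_1,\theta_K]$ is within distance $j\Delta$. Keeping the $\lceil\sqrt K\rceil$ nearest means gives
$$
\rho\ge\frac{e^{-2\Delta\sqrt K}}{2\sqrt K}. \tag{11}
$$
The first claim follows from $e^{-1/9}\ge8/9$. The others follow from $\rho\ge e^{-R}/2$, $\Delta\le R$ and $e^{-1/17}\ge16/17$. ∎

## 4. Regularized MLE for the Case of Larger Gaps

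By Corollary 1, filling the gaps of a fixed counterexample finely enough destroys all of its spurious maxima. An LMM example with vanishing gaps must therefore have a growing range.

We use a few heavily occupied sites joined by long chains of single components. Moving one component between heavy sites changes the likelihood very little, but any continuous way of making that move must disturb a chain. This resembles the pinning of defects in the Frenkel–Kontorova model [11]. As in [5], the maxima are obtained by maximizing over regions enclosed by a likelihood barrier.

Fix $0<\delta\le1$ and an integer $S$ with $2\le S\le K/2$, and put $T=\lfloor K/(2S)\rfloor\ge K/(4S)$. The *sites* are the points $j\delta$ with $0\le j\le(S-1)T$. The sites $y_i=iT\delta$, $0\le i<S$, are *heavy*, and the other $(S-1)(T-1)$ sites are *light*.

To match moments, we use the pigeonhole argument from the Prouhet–Tarry–Escott problem [12]. For $z\in\{0,1\}^S$, the sum $\sum_{i=0}^{S-1}z_i\,i^j$ takes at most $(S+1)^{j+1}$ values, where $0^0=1$. Hence there is a set $\mathcal Z\subseteq\{0,1\}^S$ on which these sums are constant for $j=0,\dots,m$, with
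$$
|\mathcal Z|\ge B(S,m):=2^S(S+1)^{-(m+1)(m+2)/2}.
$$
All members of $\mathcal Z$ have the same number $s$ of ones. Since $(S-1)(T-1)+ST+s\le2ST\le K$, we can choose integers $n_i\ge T$ with
$$
(S-1)(T-1)+\sum_in_i+s=K.
$$

For $z\in\mathcal Z$, let $\mu^z$ have one mean at each light site and $n_i+z_i$ means at $y_i$. These configurations share their first $m$ power sums. Fix $z^\circ\in\mathcal Z$, and put
$$
\theta^\circ=\mu^{z^\circ},\qquad q^\circ=p_{\theta^\circ},\qquad H(\mu)=\|\sqrt{p_\mu}-\sqrt{q^\circ}\|_2 .
$$
The log-sum inequality, $\log t\le t-1$ and $\sum_i(z_i^\circ-z_i)=0$ give
$$
\int q^\circ\log\frac{q^\circ}{p_{\mu^z}}\le\sum_i(n_i+z_i^\circ)\log\frac{n_i+z_i^\circ}{n_i+z_i}\le\sum_i\frac{(z_i^\circ-z_i)^2}{n_i+z_i}\le\frac{4S^2}K. \tag{12}
$$

Let $4S/\sqrt K<\kappa\le1/2$. By (1) and (12), $H(\mu^z)<\kappa/2$ for every $z\in\mathcal Z$. A *label at level $\kappa$* is a locally constant, permutation-invariant function on $\{H\le\kappa\}$ that takes distinct values at the points $\mu^z$.

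**Lemma 4.** *In either model, suppose that a label exists at such a level $\kappa$. Then there is a $\theta$ with distinct entries and $\Delta\le\delta$ with the following property. For every moment penalty $\Psi$ of order $m$, the function $\ell-\Psi$ has at least $B(S,m)-1$ spurious local maxima, counted up to permutation.*

**Proof.** We may assume $B(S,m)>1$, which forces $m<S$. Obtain $\theta$ by spreading the coincident entries of $\theta^\circ$ slightly to the right. All gaps remain at most $\delta$.

Each $\mu^z$ has at least $m$ distinct entries. The Jacobian of the first $m$ power sums with respect to $m$ distinct entries is a row-scaled Vandermonde matrix, so it is invertible. By the inverse function theorem, there are points $\nu^z$ satisfying (2), with $\nu^z\to\mu^z$ as $\theta\to\theta^\circ$. By continuity and (12), we can take the perturbation so small that $H(\theta)\le\kappa/2$, and that each $\nu^z$ has the label of $\mu^z$ and satisfies $\ell(\nu^z)>-\kappa^2/4$.

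Given $\Psi$, consider the closed set $A=\{\ell-\Psi\ge-\kappa^2/4\}$. It contains every $\nu^z$. By (1) and the triangle inequality, $A\subseteq\{H\le\kappa\}$.

The set $A$ is also bounded. Indeed, $p_\mu$ has mass more than $0.6$ on $[\mu_k-1,\mu_k+1]$, while the mass of $q^\circ$ there tends to zero as $|\mu_k|\to\infty$. Thus $H>1/2$ whenever some $|\mu_k|$ is large.

The label splits $A$ into compact, relatively open pieces, at least $|\mathcal Z|$ of which are nonempty. The upper semicontinuous function $\ell-\Psi$ attains a maximum on each nonempty piece. This is a local maximum in $\mathbb R^K$, because every nearby point lies either in the same piece or outside $A$. Only one piece contains permutations of $\theta$. ∎

**Theorem 2.** *Let $0<\delta\le1$ and $m\ge1$, and suppose that $S=\lfloor\delta\sqrt K/600\rfloor\ge2$. There is an LMM with $K$ distinct means and $\Delta\le\delta$ such that, for every moment penalty $\Psi$ of order $m$, the function $\ell-\Psi$ has at least*
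$$
2^S(S+1)^{-(m+1)(m+2)/2}-1
$$
*spurious local maxima, counted up to permutation.*

Since $2^{11}>12^3$, gaps of at most $6600/\sqrt K$ allow a spurious maximum once $K\ge6600^2$, with or without the penalty of [3]. For any fixed $m$, only the constant changes. Thus the order $K^{-1/2}$ in Corollary 1 is optimal. By (11), the ratio $\Delta/\rho$ stays bounded in these examples, so Theorem 1 is also optimal up to its constant. For $\delta=K^{-1/2+\epsilon}$ with $0<\epsilon\le1/2$, there remain $2^{\Omega(K^\epsilon)}$ spurious maxima even when $\lfloor K^{\epsilon/3}\rfloor$ moments are enforced exactly.

**Proof.** Put $\kappa=\delta/130$, so that $4S/\sqrt K\le\delta/150<\kappa$. By Lemma 4, it suffices to construct a label at this level.

Consecutive heavy sites are at distance $T\delta\ge150\sqrt K$. For $1\le i<S$, choose an interval $J_i\subset(y_{i-1},y_i)$ made of $\lceil\delta^{-2}\rceil$ consecutive lattice intervals, at distance at least $\log K$ from both heavy sites. There is room for it, because $1/\delta\le|J_i|\le2/\delta\le\sqrt K$. On $J_i$, the light sites contribute at most $1/\delta+1/2$ to $q^\circ$, and the heavy sites contribute at most $1/2$. Hence
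$$
q^\circ\le2/\delta\ \text{ on }J_i,\qquad\int_{J_i}q^\circ\le4/\delta^2. \tag{13}
$$

Let $x_i$ be the left endpoint of $J_i$. Put $V=p_\mu-q^\circ$ and $\alpha(x)=\int_{-\infty}^xV$. We claim that
$$
H(\mu)\le\kappa\quad\Longrightarrow\quad\alpha(x_i)\notin\mathbb Z+\tfrac12. \tag{14}
$$
Suppose that (14) fails. We have the pointwise bound
$$
|V|\le(\sqrt p-\sqrt{q^\circ})^2+2\sqrt{q^\circ}\,|\sqrt p-\sqrt{q^\circ}|. \tag{15}
$$
With (13) and the Cauchy–Schwarz inequality, it gives $\int_{J_i}|V|\le\kappa^2+4\kappa/\delta<1/4$. So $\alpha$ stays within $1/4$ of one fixed half-integer throughout $J_i$.

By (10), $V'=\alpha-(N-N^\circ)$, where $N^\circ$ counts the entries of $\theta^\circ$. Inside a lattice interval of $J_i$, the function $N-N^\circ$ is integer-valued and nondecreasing. Hence $|V'|\ge1/4$ there, and $V'$ changes sign at most once. On each of the at most two monotone pieces, the set where $|V|<\delta/32$ has length at most $\delta/4$.

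It follows that $|V|\ge\delta/32$ on at least half of $J_i$. At those points, by (13),
$$
(\sqrt p-\sqrt{q^\circ})^2\ge\Big(\sqrt{q^\circ+\delta/32}-\sqrt{q^\circ}\Big)^2\ge\frac{(\delta/32)^2}{4(2/\delta+\delta/32)}\ge\frac{\delta^3}{8320}.
$$
Integrating gives $H^2\ge\delta^2/16640>\kappa^2$, a contradiction. This proves (14).

Define the label as the vector of integers nearest to $\alpha(x_1),\dots,\alpha(x_{S-1})$. Each $\alpha(x_i)$ is a continuous, symmetric function of $\mu$. By (14), the label is therefore locally constant and permutation-invariant on $\{H\le\kappa\}$.

At $\mu^z$, the number $\alpha(x_i)$ differs from $\sum_{j<i}(z_j-z_j^\circ)$ by at most $S/(2K)<1/2$, because $x_i$ is at distance at least $\log K$ from every heavy site. These partial sums and the common total $s$ determine $z$, so the labels are distinct. ∎

Only the construction of the label used the Laplacian density. For the GMM, a different label is available.

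**Theorem 3.** *For all sufficiently large $K$ and every $m\ge1$, there is a GMM with $K$ distinct means and $\Delta\le20/\sqrt{\log K}$ for which the conclusion of Theorem 2 holds with $S=\lfloor K^{1/3}\rfloor$.*

**Proof.** Take $\delta=20/\sqrt{\log K}$ and $\kappa=K^{-1/8}$. For large $K$, we have $\delta\le1$ and $4S/\sqrt K<\kappa\le1/2$. Let $x_i\in(y_{i-1},y_i)$ be the midpoint of a lattice interval, at distance at least $\log K$ from both heavy sites. We show that no fitted mean equals $x_i$ when $H\le\kappa$.

With $t=x-x_i$ and $\omega=2\pi/\delta$, define
$$
\psi(x)=\tfrac12(1+\cos\omega t)\,e^{-t^2/4},\qquad g(x)=\tfrac1{\sqrt2}\big(1+e^{\omega^2}\cos2\omega t\big)e^{-t^2/2}.
$$
Completing the square shows that $f*g=\psi$. The function $\psi$ is nonnegative, vanishes at every site, and equals $1$ at $x_i$.

Since $\omega^2\le\frac1{10}\log K$, we have $|g(x)|\le\sqrt2\,K^{1/10}e^{-t^2/2}$. Therefore
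$$
\int g^2q^\circ\le2K^{1/5}\sum_ke^{-(\theta_k^\circ-x_i)^2/3}=O(K^{1/5}/\delta).
$$
Here the light sites contribute $O(1/\delta)$ to the sum, and the heavy sites contribute at most $Ke^{-(\log K)^2/3}$.

If $H(\mu)\le\kappa$ and some $\mu_k=x_i$, then (15) gives
$$
1\le\sum_k\psi(\mu_k)=\int g\,(p_\mu-q^\circ)\le\|g\|_\infty\kappa^2+2\kappa\Big(\int g^2q^\circ\Big)^{1/2}=O\big(K^{-1/40}(\log K)^{1/4}\big).
$$
This is false for large $K$. The counts $N(x_1),\dots,N(x_{S-1})$ are thus locally constant on $\{H\le\kappa\}$. They are permutation-invariant and distinguish the points $\mu^z$, so Lemma 4 applies. ∎

**Remark:** For $\Psi=0$, the maxima in Theorems 2 and 3 are fixed points of population EM. For the GMM with a fixed quadratic first-moment penalty, they are fixed points of the regularized EM update of [3]. They are shallow, with a log-likelihood deficit per sample of at most $\kappa^2/(4K)$. Their locations may depend on $\Psi$. Our results therefore cover the averaged objective behind the stochastic method of [3], but they do not describe its trajectory when the coefficient is redrawn at every step.

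## 5. Conclusion

For equally weighted Laplacian mixtures on the line, spurious local maxima of the population likelihood first become possible when the largest gap between consecutive means reaches order $K^{-1/2}$. Below this scale there are none. Above it there can be many, and penalizing a fixed number of moments cannot raise the order of the threshold. Gaussian mixtures also have spurious maxima with vanishing gaps. The sharp Laplacian constant and the order of the Gaussian threshold are not determined here.
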